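# The Conferencing Cost of Secret Key Agreement in a Family of State-Dependent Multiple Access Channels with an Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much conferencing is needed in the two-round key agreement model of Bahrami, Bereyhi, Mirmohseni and Aref, with randomized encoders and joint secrecy. We construct channels in which one transmitter writes a memory of $2^k$ cells, the other selects a cell, and the receiver reads one bit. With probability $\beta$ the eavesdropper hears this bit. Otherwise she sees the inputs together with one decoy. For this family, at every conferencing rate $R_C$, the capacity region of the common key and the two private keys is
$$R_0\le R_C,\qquad R_0+R_1+R_2\le\min\{1-\beta,\ \beta+R_C/k\},$$
up to $O(\log k/\sqrt k)$ in the sum rate. At $\beta=0$, one common key bit per use needs $(1-o(1))k$ conferencing bits. This is asymptotically the worst case for the second transmitter's alphabet size. Even with unlimited interactive public discussion, every fixed positive key rate at $\beta=0$ needs $\Omega(k)$ conferencing bits. In contrast, one use of the overheard state, whose own key capacity is zero, can replace about $k$ conferencing bits.

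## I. Introduction

Maurer [2] and Ahlswede and Csiszár [3] showed how to extract secret keys from noisy channels and correlated observations. A transmitter usually protects such a key by randomizing its input. Watanabe and Oohama [4] determined how much randomness a single wiretap encoder needs. Khisti et al. [5] and Bunin et al. [6] bounded the key capacity of a single transmitter that knows the channel state. With two transmitters, part of the randomness may have to be shared, for example over the conferencing link of Willems [7].

Bahrami et al. [1] posed this problem for the State-Dependent Multiple Access Channel (SD-MAC) with an eavesdropper. A common key is agreed in a first round. Two private keys are agreed in a second round, over a backward public channel. Their upper bound on the common key rate, $\max I(X_1,X_2,S;Y,T|Z)$, does not depend on the conferencing rate.

Wiese and Boche [8] gave a general single-letter inner bound for the wiretap MAC with conferencing encoders, and noted that they had no converse. Csiszár and Narayan [9] and Tyagi and Watanabe [10] studied keys over secure MACs with public discussion. Gohari and Kramer [11] derived multiterminal wiretap bounds from the dependence balance method of Hekstra and Willems [12].

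### Main Contributions and Organization

We study one family of channels, indexed by $k$ and $\beta$, and prove three results.

1. We find its two-round capacity region within a gap that vanishes as $k\to\infty$, uniformly in $R_C$ and $\beta$. At $\beta=0$, reaching the full-cooperation capacity takes almost as much conferencing as dictating the second transmitter's entire input.
2. At $\beta=0$, a conferencing rate of order $k$ remains necessary for every fixed positive key rate, even with public discussion before, during and after transmission.
3. At $\beta=R_C=1/2$, the common key capacity is $1/2$. The common key lower bound of [1] and the single-letter sum rate of [8] both tend to zero.

A large conferencing cost is to be expected when the inputs must be strongly correlated. Here the inputs of the optimal code at $\beta=0$ are independent, and given the key they have only one bit of mutual information per use. The converse therefore cannot come from charging the link for this mutual information. To our knowledge, no bound of this kind was known for conferencing encoders.

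Section II defines the problem. Section III states the results, and Section IV examines two examples. The proofs are in Section V.

## II. Problem Definition

Logarithms are binary and all alphabets are finite. We write $h$ for the binary entropy function and put $\bar h(x)=h(\min\{x,1/2\})$. The function $\bar h$ is concave and nondecreasing.

An SD-MAC has an i.i.d. state $S$, receiver side information $T$, and transition law $p(y,z|x_1,x_2,s)$. Both transmitters know $S^n$ in advance, and the receiver knows $T^n$. The receiver observes $Y^n$ and the eavesdropper observes $Z^n$. The two transmitters and the receiver have independent private randomness $\Omega_1,\Omega_2,\Omega_3$.

### A. The First Round

The transmitters confer, possibly interactively, over a link hidden from the other terminals. The transcript $W$ takes at most $2^{nR_C}$ values. Transmitter $j$ computes $X_j^n$ and a key $K_{0j}$ from $(\Omega_j,S^n,W)$. The receiver computes $K_0$ from $(Y^n,T^n)$.

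### B. The Second Round

The receiver computes keys $K_1,K_2$ and a public message $F$ from $(\Omega_3,Y^n,T^n)$. Transmitter $j$ then forms an estimate $\hat K_j$. The key $K_l$ has $\lfloor nR_l\rfloor$ bits. Put $K=(K_0,K_1,K_2)$ and $R_\Sigma=R_0+R_1+R_2$.

**Definition 1.** A triple $(R_0,R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol satisfies
$$
\begin{aligned}
&\Pr\{K_{01}=K_{02}=K_0,\ \hat K_1=K_1,\ \hat K_2=K_2\}\ge1-\epsilon,\\
&H(K)\ge n(R_\Sigma-\epsilon),\qquad I(K;Z^n,F)\le n\epsilon,\\
&I(K_j;\Omega_{3-j},S^n,W,F)\le n\epsilon,\qquad j=1,2.
\end{aligned}
$$
The capacity region is the closure of the set of achievable triples. Its largest $R_0$ is the common key capacity $C(R_C)$.

We allow randomized encoders, and we protect the keys jointly, whereas [1] protects them one at a time. Under separate protection, our sum-rate outer bounds still hold for each individual rate.

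### C. Unrestricted Discussion

We also consider a larger class of protocols. All three terminals may speak publicly, and the transmitters may confer, in any finite number of rounds before, between and after the channel uses. Every message and input may depend on all that its sender has seen. The keys are formed at the end. Now $F$ denotes the whole public transcript, whose size is unlimited. The whole conference transcript $W$ still takes at most $2^{nR_C}$ values.

### D. The Addressed Memory

Fix an integer $k\ge16$ and $\beta\in[0,1]$, and put $M=2^k$. The first input is a table $X_1=\Theta\in\{0,1\}^M$. The second is $X_2=(A,B)$, with an address $A\in\{1,\dots,M\}$ and a polarity $B\in\{0,1\}$. The receiver obtains
$$Y=f(X_1,X_2)=\Theta(A)\oplus B,\qquad T=S.$$
The state is binary, with $\Pr\{S=0\}=\beta$.

- If $S=0$, then $Z=(S,Y)$.
- If $S=1$, then $Z=(S,Z^{(0)},Z^{(1)})$. Here $Z^{(Y)}=(X_1,X_2)$, and the decoy $Z^{(1-Y)}$ is drawn afresh and uniformly from $f^{-1}(1-Y)$.

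In state 1 the eavesdropper thus sees one input pair for each value of $Y$, and is not told which is real. The decoy's table and address are uniform, independent of each other, and independent of the inputs. Only its polarity depends on $Y$.

## III. Main Results

The four theorems concern the addressed memory. Put
$$r=\lceil\sqrt k\rceil,\qquad \eta=h\Big(\frac2{r+1}+\frac2M\Big),\qquad \delta_k=\eta+\frac{3r+10+3\log k}{k}.$$
Then $\delta_k=O(\log k/\sqrt k)$. The bounds involving $\delta_k$ are informative only for large $k$.

### A. Two-Round Protocols

**Theorem 1 (Inner Bound).** The capacity region contains every nonnegative triple with
$$R_0\le R_C,\qquad R_\Sigma\le\min\Big\{1-\beta,\ \beta+\frac{R_C-R_0}{k+1}\Big\}.$$

*Outline of the Proof:* A slot in state 1 carries one secret bit if it is given either $k+1$ conferencing bits or one slot in state 0. See Section V-A.

**Theorem 2 (Outer Bound).** Every triple in the capacity region satisfies
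$$R_0\le R_C,\qquad R_\Sigma\le\min\Big\{1-\beta,\ \beta+\frac{R_C}{k}+\delta_k\Big\}.$$

*Outline of the Proof:* We split the slots in state 1 into two sets. On the first, the eavesdropper recognizes the real inputs. On the second, the tables and addresses are nearly uniform, and controlling an output costs about $k$ conferencing bits. See Sections V-B to V-D.

**Corollary 1.** Let $R^*=\min\{1-\beta,\beta+R_C/k\}$. The capacity region contains all nonnegative triples with $R_0\le R_C$ and $R_\Sigma\le R^*-2/k$. It contains none with $R_0>R_C$ or $R_\Sigma>R^*+\delta_k$. For $\beta\ge1/2$, it is exactly $\{R_0\le R_C,\ R_\Sigma\le1-\beta\}$.

*Proof:* For $R_0\le1$ we have $(R_C-R_0)/(k+1)\ge\min\{R_C/k,1\}-2/k$. Apply Theorems 1 and 2. ∎

### B. Unrestricted Discussion

**Theorem 3 (Interactive Outer Bound).** Let $\sigma=R_C/k+\delta_k$. With unrestricted discussion, every achievable triple satisfies
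$$R_\Sigma\le\min\{1-\beta,\ \beta+\sigma+3\bar h(5\sigma)\}.$$

*Outline of the Proof:* The split of the slots now depends on the discussion. We compare the protocol with a rearrangement of it in which each transmitter is conditionally independent of the receiver, while most outputs remain correct. See Section V-E.

### C. Comparison with Single-Letter Inner Bounds

**Theorem 4.** Suppose that $X_1\to(U,V,V',S)\to X_2$ and $(U,V,V')\to(X_1,X_2,S)\to(Y,Z)$ are Markov chains. Then
$$I(V;Y,T|U)-I(V;Z|U)\le\frac{2+I(V';Z|U,V,S)}{k}+\delta_k.$$

*Proof:* See Section V-F.

With $V'$ constant, the left side is the rate expression in [1, Theorem 1]. With $U$ also constant and $V=(V_1,V_2)$, it bounds the sum rate in [8, Theorem 3.5], even if each input may depend on the state. Both rates are therefore at most $\delta_k+2/k$, for every $R_C$.

The variable $V'$ covers the natural extension of those schemes in which the transmitters correlate their prefix channels and pay the rate $I(V';Z|U,V,S)$ over the link.

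## IV. Examples

### A. A Memory That Is Always Tapped

Let $\beta=0$. The upper bound of [1] equals $\max H(Y|Z)=1$. By Theorems 1 and 2, the least $R_C$ with $C(R_C)=1$ lies between $(1-\delta_k)k$ and $k+2$.

This is asymptotically the worst possible behavior. On any SD-MAC, a common key rate $R_0$ that is achievable with unlimited conferencing is achievable with $R_C=R_0+\log|\mathcal X_2|$. The first transmitter simply simulates both encoders and forwards $K_{02}$ and $X_2^n$. In our example $\log|\mathcal X_2|=k+1$.

If $R_C=o(k)$, Theorem 3 shows that the total key rate tends to zero even with unrestricted discussion. More precisely, for each $R>0$ there is $c(R)>0$ such that total rate $R$ requires $R_C\ge c(R)k$ for all large $k$. Any upper bound that remains valid when the transmitters are merged is at least 1 on this channel.

### B. A Memory Whose Output Is Overheard Half of the Time

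State 0 alone has key capacity zero at every conferencing rate. State 1 alone has capacity at most $R_C/k+\delta_k$. Yet for $\beta=1/2$, Corollary 1 gives
$$C(R_C)=\min\{R_C,1/2\}.$$
Private keys of total rate $1/2$ need no conferencing at all.

Each fully overheard output bit thus replaces about $k$ secret conferencing bits. By Theorem 3, no amount of public discussion has this effect. At $R_C=1/2$, the capacity exceeds the inner bounds covered by Theorem 4 by a factor $\Omega(\sqrt k/\log k)$.

## V. Proofs

Several ideas below have precedents.

- Pairing channel states for secrecy appears in ergodic secret alignment [13].
- The split into known and nearly uniform coordinates, and the near-uniformity of an addressed bit, are modeled on lifting theorems in communication complexity [14], [15]. There the gadget grows with $n$, whereas our channel is fixed as $n\to\infty$.
- Lemma 1 uses the exchangeability of a signal with its posterior samples, known as the Nishimori identity.
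- Lemma 3 rests on the product structure of interactive protocols. With independent coupling, it is an inequality of dependence balance type [11], [12].
- The letter-by-letter coupling in Section V-E follows Marton's method [16].

### A. Proof of Theorem 1

In state 1, if the input pair is uniform on $f^{-1}(y)$, then $(Z^{(0)},Z^{(1)})$ is uniform on $f^{-1}(0)\times f^{-1}(1)$, whatever $y$ is. This gives two ways to send a bit $\kappa$ held by one transmitter. Put $\kappa_j=\kappa$ for its holder and $\kappa_j=0$ for the other transmitter.

*Paired slots.* In a slot in state 1, the transmitters send independent uniform inputs, which give an output $Y$. They use the same inputs in a slot in state 0, except that $\kappa_1$ is added to every cell of the table and $\kappa_2$ is added to the polarity. The two outputs sum to $\kappa$.

The bit $Y$ is uniform and independent of $(Z^{(0)},Z^{(1)})$. Hence the eavesdropper's view $(Z^{(0)},Z^{(1)},Y\oplus\kappa)$ is independent of $\kappa$.

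*A conferenced slot.* For a slot in state 1, the first transmitter draws $\Theta$ and $A$ uniformly. It sends $A$ and $\Theta(A)\oplus\kappa_1$ over the link. These $k+1$ bits are uniform and independent of $\kappa$. The second transmitter uses address $A$ and polarity $\Theta(A)\oplus\kappa_1\oplus\kappa_2$.

The input pair is then uniform on $f^{-1}(\kappa)$. So $Y=\kappa$, and $Z$ is independent of $\kappa$.

*Key generation.* The first transmitter draws the common key and sends it over the link. Each transmitter draws its own private key. Let $n_s$ be the number of slots in state $s$. Form $\min\{n_0,n_1\}$ pairs, and spend the remaining link rate on unpaired slots in state 1. Use fresh randomness for each bit. This carries
$$\min\Big\{n_1,\ n_0+\Big\lfloor\frac{n(R_C-R_0)}{k+1}\Big\rfloor\Big\}$$
bits.

If this is too few, the transmitters send fixed inputs and the receiver draws its keys at random. When the sum-rate inequality is strict, this event has vanishing probability. The keys are uniform, and all leakages in Definition 1 are zero. Taking the closure completes the proof. ∎

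### B. Three Lemmas

**Lemma 1 (Two-element lists).** Let $\mathbf U=(U_1,\dots,U_m)$ be any random sequence over an alphabet of size $2^\ell$. Let $\mathbf U'$ be uniform and independent of it, and let $\mathcal L$ be the sequence of unordered lists $\{U_i,U_i'\}$. Given $\mathcal L$, draw $r\ge2$ fresh independent samples from $p(\mathbf u|\mathcal L)$. Let $O$ be the set of positions where all the samples agree.

(a) For each $i$, the probability that $i\in O$ and the common value differs from $U_i$ is at most $1/(r+1)$.

(b) If a random variable $\Xi$ determines a set $N$ disjoint from $O$, then
$$\ell\,\mathbb E|N|-H(\mathbf U_N|\mathbf U_{N^c},\Xi)\le3rm+I(\mathbf U;\Xi).$$

*Proof:* The sequence $\mathbf U$ and the $r$ samples are exchangeable. At a given position, at most one of these $r+1$ sequences can be the sole dissenter. This proves (a).

Write $\Delta(N|\Xi)$ for the left side of (b). For disjoint sets $N,N'$ determined by $\Xi$, the chain rule gives
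$$\Delta(N\cup N'|\Xi)-\Delta(N|\Xi)=\ell\,\mathbb E|N'|-H(\mathbf U_{N'}|\mathbf U_{(N\cup N')^c},\Xi).$$
The right side lies in $[0,\Delta(N'|\Xi)]$. So $\Delta$ is monotone and subadditive in the set. Also,
$$0\le\Delta(N|\Xi,\Xi')-\Delta(N|\Xi)\le I(\mathbf U;\Xi'|\Xi).\tag{1}$$
In particular, conditioning on one more set of positions costs at most $m$.

Let $\tilde{\mathbf U}$ be one sample, and let $D$ be the set where it differs from $\mathbf U$. Then $\tilde{\mathbf U}_D=\mathbf U'_D$. By exchangeability,
$$H(\mathbf U_D|\mathbf U_{D^c},D)\ge H(\mathbf U_D|\tilde{\mathbf U},D)=H(\tilde{\mathbf U}_D|\mathbf U,D)=H(\mathbf U'_D|\mathbf U,D).$$
The last entropy is at least
$$H(\mathbf U'|\mathbf U)-H(D)-\ell\,\mathbb E|D^c|\ge\ell\,\mathbb E|D|-m.$$
Hence $\Delta(D|D)\le m$.

Let $D_t$ be this set for sample $t$, and put $E_t=D_1\cup\dots\cup D_t$. Subadditivity and (1) give
$$\Delta(E_t|E_t)\le\Delta(E_{t-1}|E_{t-1},D_t)+\Delta(D_t|E_{t-1},D_t)\le\Delta(E_{t-1}|E_{t-1})+3m.$$
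Thus $\Delta(E_r|E_r)\le(3r-2)m$. Since $N\subseteq O^c\subseteq E_r$, we get $\Delta(N|N)\le\Delta(E_r|N,E_r)\le3rm$. One more use of (1) proves (b). ∎

For $d_1,d_2\ge0$, define
$$\lambda(d_1,d_2)=\frac{d_2+4+2\log k+\log(1+d_1)}{k}.$$
This function is positive, increasing and concave.

**Lemma 2 (One memory access).** Fix a bit $c$, a distribution $P_1$ of tables and a distribution $P_2$ of addresses. Put $d_1=M-H(P_1)$, $d_2=k-H(P_2)$ and $\lambda=\lambda(d_1,d_2)$.

(a) Every coupling of $P_1$ and $P_2$ with $\Theta(A)=c$ almost surely has $I(\Theta;A)\ge1-\lambda$.

(b) Some coupling has $\Pr\{\Theta(A)\ne c\}\le5\lambda$ and $I(\Theta;A)\le1+2\bar h(5\lambda)$.

*Proof:* Put $L=2k^2(1+d_1)$. If a set of at most $L$ addresses has probability $\pi$, then $H(P_2)\le1+\log L+(1-\pi)k$. Therefore
$$\pi\le\lambda-2/k.\tag{2}$$

Let $p(a)=P_1\{\theta:\theta(a)=c\}$. Subadditivity of entropy and Pinsker's inequality give
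$$d_1\ge\sum_a\big(1-h(p(a))\big)\ge\frac12\sum_a(2p(a)-1)^2.$$
So at most $L$ addresses have $|2p(a)-1|>1/k$, and (2) applies to them.

For (a), data processing gives $D(P_{\Theta|A=a}\|P_1)\ge\log(1/p(a))$. Outside the exceptional addresses, this is at least $1-2/k$. Averaging and using (2) proves (a).

For (b), let $q(\theta)=P_2\{a:\theta(a)=c\}$. We claim that
$$\mathbb E|2p(A)-1|\le\lambda,\qquad\mathbb E|2q(\Theta)-1|\le\lambda.\tag{3}$$
The first bound follows from the count of exceptional addresses.

For the second, write $|2q(\theta)-1|=|\sum_aP_2(a)(-1)^{\theta(a)}|$. By (2), the addresses with $P_2(a)>1/L$ contribute at most $\lambda-2/k$. Let $\zeta(\theta)$ be the sum over the other addresses, whose squared probabilities add up to at most $1/L$. For a uniform table, $\mathbb Ee^{t|\zeta|}\le2e^{t^2/(2L)}$. The variational inequality for relative entropy then gives, for $t>0$,
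$$t\,\mathbb E_{P_1}|\zeta|\le(d_1+1)\ln2+\frac{t^2}{2L}.$$
Optimizing $t$ yields $\mathbb E_{P_1}|\zeta|\le\sqrt{2(d_1+1)\ln2/L}\le1/k$. This proves (3).

Now define
$$\mu(\theta,a)=\frac{P_1(\theta)P_2(a)\mathbf 1\{\theta(a)=c\}}{\max\{1/2,\ q(\theta),\ p(a)\}}.$$
Its marginals are at most $P_1$ and $P_2$. Let its total mass be $1-\tau$. The inequality $1/x\ge2-2(2x-1)$ and (3) give
$$1-\tau\ge2\,\mathbb Ep(A)-4\lambda\ge1-5\lambda.$$

Let $\nu_1,\nu_2$ be the missing parts of the two marginals. Then $\mu+\nu_1\nu_2/\tau$ is a coupling with error probability at most $\tau$. The second term is omitted if $\tau=0$. Since $\mu\le2P_1P_2$ and $\nu_j\le P_j$, convexity of relative entropy gives
$$I(\Theta;A)\le(1-\tau)\log\frac2{1-\tau}+\tau\log\frac1{\tau^2}\le1+2h(\tau).\qquad∎$$

For the third lemma, fix a protocol with unrestricted discussion and a state sequence. Put $\Gamma=(\Omega_3,Y^n)$. Let $G$ consist of $W$, $F$ and any further messages that the transmitters exchange after the protocol ends. Let $J$ be a function of $G$ that includes $F$. Define
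$$\Lambda=I(\Gamma;G|J)+I(\Omega_1;\Gamma|G)+I(\Omega_2;\Gamma|G).$$

A *recoupling* is obtained as follows. Given $G=g$, draw $\tilde\Gamma=(\tilde\Omega_3,\tilde Y^n)$ from $p(\gamma|J)$. Then draw $(\tilde\Omega_1,\tilde\Omega_2)$ from any coupling of $p(\omega_1|g)$ and $p(\omega_2|g)$. This coupling may depend on $\tilde\Gamma$. Let $\tilde X_j^n$ be the input computed from $(\tilde\Omega_j,G)$, and let $\tilde E$ be the error vector with entries $\tilde E_i=\tilde Y_i\oplus f(\tilde X_{1i},\tilde X_{2i})$.

**Lemma 3 (Recoupling).** Every recoupling satisfies
$$\Lambda+I(\Omega_1;\Omega_2|G,\Gamma)\le I(\tilde\Omega_1;\tilde\Omega_2|G,\tilde\Gamma)+H(\tilde E).$$
If a function $O$ of $G$ is determined by $(\Omega_1,\Omega_2)$ whatever the channel outputs are, then $H(\tilde E)$ may be replaced by $H(\tilde E|O)$.

*Proof:* Extend the protocol arbitrarily to histories of probability zero. For terminal $j$, let $\alpha_j$ be the probability of $\omega_j$ multiplied by the indicator that all its messages follow its rules. Write $\varphi$ for the value of $F$, and $e$ for the error vector determined by $(\omega_1,\omega_2,\gamma,g)$. The true law is
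$$p(\omega_1,\omega_2,\gamma,g)=\alpha_1(\omega_1,g)\,\alpha_2(\omega_2,g)\,\alpha_3(\gamma,\varphi)\,\mathbf 1\{e=0\}.\tag{4}$$

For any distribution $Q$ on $\{0,1\}^n$, the function $\alpha_1\alpha_2\alpha_3Q(e)$ is also a probability distribution. It describes the same protocol when an independent noise vector with law $Q$ is added to the outputs.

Take $Q$ to be the law of $\tilde E$. A recoupling preserves the laws of $(\Omega_1,G)$, $(\Omega_2,G)$ and $(\Gamma,F)$. It therefore preserves each expectation $\mathbb E\log\alpha_j$. Gibbs' inequality and (4) give
$$H(\tilde\Omega_1,\tilde\Omega_2,\tilde\Gamma,G)\le H(\Omega_1,\Omega_2,\Gamma,G)+H(\tilde E).$$
The two joint entropies are, respectively,
$$H(G)+H(\Gamma|J)+H(\Omega_1|G)+H(\Omega_2|G)-I(\tilde\Omega_1;\tilde\Omega_2|G,\tilde\Gamma),$$
$$H(G)+H(\Gamma|G)+H(\Omega_1|G,\Gamma)+H(\Omega_2|G,\Gamma)-I(\Omega_1;\Omega_2|G,\Gamma).$$
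Subtracting proves the first claim.

In the second case, the noise may be drawn after $O$ is known. So $\alpha_1\alpha_2\alpha_3Q(e|o)$ is a probability distribution, and the same argument applies with the conditional law of $\tilde E$ given $O$. ∎

### C. Steps Common to the Outer Bounds

Condition on $S^n=s^n$. Let $\mathcal Q$ be the set of the $n_1$ slots in state 1. Let $F^\circ$ be constant for a two-round protocol, and let $F^\circ=F$ under unrestricted discussion. In both cases, $X_j^n$ is a function of $(\Omega_j,W,F^\circ)$, and $F$ is a function of $(F^\circ,\Gamma)$. Put
$$\rho=\tfrac1nI(X_1^n,X_2^n;W|F^\circ)\le R_C,\qquad d=\rho+3r+4,\qquad\bar\lambda=\lambda(d,d).$$
If $\rho\le k$, then $1+d\le4k$, and so
$$\bar\lambda+\eta\le\rho/k+\delta_k.\tag{5}$$

*Splitting the slots.* Conditionally on $F^\circ$, apply Lemma 1 to the tables in $\mathcal Q$ and their decoys. Call the resulting set $O_1$. Apply it separately to the addresses and their decoys, obtaining $O_2$. Put $O=O_1\cup O_2$ and $N=\mathcal Q\setminus O$.

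For the analysis, include the decoy tables and the randomness used to sample tables in $\Omega_1$. Include the decoy addresses and the randomness used to sample addresses in $\Omega_2$. The protocol ignores these additions, and $\Omega_1,\Omega_2,\Omega_3$ remain independent. Now $O_j$ is a function of $(\Omega_j,W,F^\circ)$. Hence Lemma 3 applies to
$$G=(W,F,O_1,O_2,B^n,\Theta_O,A_O),\qquad J=(F,O_1,O_2,Y_O).$$
From now on, $\Lambda$ refers to this choice.

*The eavesdropper nearly knows $J$.* Let $Z^+$ consist of $Z^n$, $F$ and all the samples. It is generated from $(Z^n,F)$ with fresh randomness, and it determines $O_1$ and $O_2$.

For $i\in O_1$, guess the real input pair to be the one that contains the common sampled table. For $i\in O_2\setminus O_1$, use the common sampled address. A wrong guess requires either the event in Lemma 1(a) or a decoy component equal to the real one. In each slot this has probability at most $2/(r+1)+2/M<1/2$. Thus
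$$H(J|Z^+)\le n\eta.\tag{6}$$

*The key is bounded by $\Lambda$.* Put $\Phi=H(K_0,K_1|K_{01},\hat K_1)+H(K_2|\hat K_2)$. The key $K$ is a function of $(\Gamma,F)$, and the keys of transmitter $j$ are functions of $(\Omega_j,G)$. Therefore
$$\Lambda\ge I(K;G|J)+H(K_0,K_1|G)+H(K_2|G)-\Phi\ge H(K|J)-\Phi.$$
With (6), this gives
$$H(K|Z^n,F)=H(K|Z^+)\le\Lambda+n\eta+\Phi.\tag{7}$$

There is also a simpler bound. By (4), $\Omega_3$ is independent of $(\Omega_1,\Omega_2,W)$ given $(Y^n,F)$. Moreover, $Z^n$ is a function of $(\Omega_1,\Omega_2,W,F)$. Hence
$$H(K|Z^n,F)\le I(\Gamma;\Omega_1,\Omega_2,W|Z^n,F)+\Phi\le H(Y^n|Z^n)+\Phi\le n_1+\Phi.\tag{8}$$

*The inputs on $N$ are nearly uniform.* For $j=1,2$,
$$I(\Omega_j;\Omega_{3-j},\Gamma|W,F^\circ)\le n.\tag{9}$$
For two-round protocols, this holds because the three private variables are independent given $W$, and $H(Y^n)\le n$. Under unrestricted discussion, it follows from Lemma 3 with $(W,F)$ in place of $G$ and with independent coupling.

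Apply Lemma 1(b) to the addresses, with $\Xi=(W,F,\Theta^n,\Gamma,O_1,O_2,B^n)$. We have $I(A_{\mathcal Q};\Xi|F^\circ)\le n\rho+4n$. Indeed, $W$ contributes at most $n\rho$, then $(F,\Theta^n,\Gamma)$ at most $n$ by (9), and $(O_1,O_2,B^n)$ at most $3n$. The tables are treated in the same way, with $A^n$ in place of $\Theta^n$. We obtain
$$k\,\mathbb E|N|-H(A_N|G,\Gamma,\Theta^n)\le nd,\qquad M\,\mathbb E|N|-H(\Theta_N|G,\Gamma,A^n)\le nd.\tag{10}$$

*The slots in $N$ carry dependence.* Fix $(G,\Gamma)$. For $i\in N$, let $\Pi_i$ be the tables and addresses in the earlier slots of $N$. The chain rule gives
$$I(\Theta_N;A_N)\ge\sum_{i\in N}I(\Theta_i;A_i|\Pi_i).$$
The bit $\Theta_i(A_i)=Y_i\oplus B_i$ is fixed, so Lemma 2(a) applies for each value of $\Pi_i$.

Call the resulting entropy deficits $d_{1i},d_{2i}$, and set them to zero for $i\notin N$. By (10), $\mathbb E\sum_id_{ji}\le nd$ for $j=1,2$. Jensen's inequality gives
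$$I(\Omega_1;\Omega_2|G,\Gamma)\ge\mathbb E|N|-n\bar\lambda.\tag{11}$$

### D. Proof of Theorem 2

In a two-round protocol, $O$ does not depend on the channel outputs. Use the second form of Lemma 3, with independent coupling.

Every recoupling has $\tilde E_i=0$ on $O$, because $G$ fixes the inputs there and $J$ fixes the outputs. So $H(\tilde E|O)\le n_0+\mathbb E|N|$. Together with (11), this gives
$$\Lambda\le n_0+n\bar\lambda.\tag{12}$$

Now average over $S^n$, which is part of $Z^n$. Definition 1 gives $H(K|Z^n,F)\ge n(R_\Sigma-2\epsilon)$. Fano's inequality bounds the average of $\Phi$ by $2+n\epsilon R_\Sigma$. Let $n\to\infty$ and $\epsilon\to0$.

Inequality (8) gives $R_\Sigma\le1-\beta$. For $R_C\le k$, inequalities (5), (7) and (12) give $R_\Sigma\le\beta+R_C/k+\delta_k$. For $R_C>k$, this follows from $R_\Sigma\le1-\beta$.

Finally, $K_{01}$ and $K_{02}$ are independent given $(S^n,W)$. Hence $I(K_{01};K_{02}|S^n)\le nR_C$. Uniformity and secrecy give $H(K_0|S^n)\ge n(R_0-2\epsilon)$. Fano's inequality now yields $R_0\le R_C$. ∎

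### E. Proof of Theorem 3

The bound $R_\Sigma\le1-\beta$ follows from (8) as before, so assume $R_C\le k$. The set $O$ may now depend on the outputs, and we need a recoupling with few errors.

Given $(G,\tilde\Gamma)$, visit the slots of $N$ in order. At slot $i$, apply Lemma 2(b) with $c=\tilde Y_i\oplus B_i$ and the following marginals:

- $P_1$ is the true law of $\Theta_i$ given $G$ and the earlier tables in $N$, evaluated at the tables already drawn.
- $P_2$ is the true law of $A_i$ given $G$ and the earlier addresses in $N$, evaluated at the addresses already drawn.

The resulting sequences $\tilde\Theta_N$ and $\tilde A_N$ each have their true law given $G$, for every value of $\tilde\Gamma$. Draw $\tilde\Omega_1$ from $p(\omega_1|G,\tilde\Theta_N)$ and, independently, $\tilde\Omega_2$ from $p(\omega_2|G,\tilde A_N)$. This is a recoupling.

The law of each new table, given the joint past, depends only on the past tables. The same holds for the addresses. So the mutual information between the two sequences equals the sum of the conditional mutual informations of the individual steps. It also equals the mutual information between $\tilde\Omega_1$ and $\tilde\Omega_2$.

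By (10), the expected table deficits sum to at most $nd$, and so do the expected address deficits. Lemma 2(b) and Jensen's inequality give
$$I(\tilde\Omega_1;\tilde\Omega_2|G,\tilde\Gamma)\le\mathbb E|N|+2n\bar h(5\bar\lambda).$$

There are no errors on $O$, and the expected number of errors on $N$ is at most $5n\bar\lambda$. Subadditivity and concavity of entropy give
$$H(\tilde E)\le n_0+n\bar h(5\bar\lambda).$$
Lemma 3 and (11) now yield
$$\Lambda\le n_0+n\bar\lambda+3n\bar h(5\bar\lambda).$$
Insert this in (7), use (5), and average as in Section V-D. ∎

### F. Proof of Theorem 4

Both $T$ and $Z$ reveal $S$, and in state 0 the two receivers see the same bit. So the left side of the theorem equals
$$(1-\beta)\big[I(V;Y|U,S=1)-I(V;Z|U,S=1)\big].$$
Fix $U=u$ and $S=1$. It suffices to prove
$$I(V;Y)-I(V;Z)\le\frac{2+I(V';Z|V)}k+\delta_k.$$
Since $I(V;Y)\le1$, we may assume that $I(V;Z)\le1$ and $2+I(V';Z|V)\le k$.

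Consider the two-round protocol with $n=1$ and no public message, in which the first transmitter draws and sends $W=(V,V')$. Each transmitter then draws its input given $W$. Since $H(X_1,X_2|Z)\le1$,
$$\rho=I(W;X_1,X_2)\le I(W;Z)+1\le2+I(V';Z|V).$$
By (6), (12) and (5),
$$I(V;Y)\le I(V;J)+I(G;Y|J)\le I(V;Z)+\eta+\Lambda\le I(V;Z)+\rho/k+\delta_k.$$
Averaging over $u$ completes the proof. ∎

## VI. Conclusion

We determined the two-round capacity region of the addressed memory, at every conferencing rate, within a gap that vanishes as the memory grows. On this family, each of the two common key bounds of [1] can miss the capacity by an unbounded factor. One key bit can require conferencing nearly the whole second input. Public discussion lowers this cost by at most a constant factor, while a fully overheard state reduces it to one bit. The sharp constant under unrestricted discussion remains open.
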